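# A Conditioning Proof of the Asymptotic Representation for North–South Bivariate Quantiles

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Chen–Welsh asymptotic representation for sample north–south bivariate quantile points. The joint distribution function and the second marginal are assumed to be differentiable at the population point, with the two derivatives that appear as divisors positive. We condition on the quadrant containing each observation and evaluate the empirical distribution functions at two points. The argument needs only the binomial mean and variance; it uses no uniform approximation and no preliminary rate of convergence. For continuous distributions satisfying the marginal condition, the joint condition is also necessary. The same proof extends to higher dimensions and, under a little more smoothness, gives an error of order $n^{-3/4}$ in probability.

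*AMS subject classifications:* 62G30; 62G20; 62H05.

*Key words and phrases:* Bahadur representation; binomial distribution; bivariate quantile; conditioning.

## 1. INTRODUCTION

Much of the large sample theory of quantiles rests on approximating a sample quantile by an average of indicators. Such approximations are harder to justify for multivariate data when the coordinates of the quantile are found in turn, because each coordinate is then computed from observations selected by the preceding ones.

The univariate approximation is due to Bahadur (1966), and its error was studied by Kiefer (1967) and Duttweiler (1973). Ghosh (1971) gave an elementary proof of the version in probability, assuming only a positive derivative at the quantile. Chen and Welsh (2002) introduced the north–south (NS) bivariate quantile point, and their main result (Theorem 3.2) is the corresponding representation for it. Their proof combines the univariate result, a uniform approximation based on a lemma of Bai and He (1999), and a separate argument for $n^{1/2}$-consistency following Jurečková (1984).

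We know of no later proof of this particular theorem, but general methods suggest two. One uses Donsker's theorem and the functional delta method (van der Vaart, 1998, Chaps. 19–21). The other, more elementary, applies Ghosh's argument to each coordinate. It needs his lemma on tight sequences, which is proved by discretization, and a further monotonicity and grid argument to allow for the random threshold in the second stage. All these routes have to control the empirical distribution function at many points because the estimator is random.

We avoid that step by working at the proposed linear approximation instead of at the estimator. The approximation depends on the data only through the quadrant, about the population point, in which each observation falls. Given this information, it is a fixed point, and the counts in nearby sets are binomial. A variance calculation then evaluates the empirical distribution functions at two opposite corners of a small rectangle, and these values trap the estimator inside the rectangle.

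Two ingredients are borrowed. Locating a quantile through the values of the empirical distribution function on either side of it is classical and underlies Ghosh's proof. Conditioning on the number of observations below a population quantile is a familiar univariate device in the study of Bahadur's remainder; see Kiefer (1967) and Gribkova and Helmers (2011). Our contribution is to use such conditioning, through Lemma A.1, to dispense with both the uniformity and the consistency arguments.

Section 2 gives the definitions and the smoothness conditions. The representation and its converse are stated in Section 3 and illustrated in Section 4, and Section 5 treats higher dimensions. The complete proof of the representation is at the start of the Appendix.

## 2. BIVARIATE QUANTILE POINTS

### 2.1. *North–South Points*

Let $X=(X_1,X_2)'$ have distribution $P$, distribution function $F$, and second marginal $F_2$. Fix $\alpha_1,\alpha_2>0$ with $\alpha=\alpha_1+\alpha_2<1$.

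DEFINITION 2.1 (Chen and Welsh, 2002). The $(\alpha_1,\alpha_2)$*th NS bivariate quantile point* $\xi=(\xi_1,\xi_2)'$ is given by

$$\xi_2=\inf\{y:F_2(y)\ge\alpha\},\qquad \xi_1=\inf\{x:F(x,\xi_2)\ge\alpha_1\}.$$

In their notation, $\xi_1=F_{12}^{-1}(\alpha_1,\alpha_2)$ and $\xi_2=F_2^{-1}(\alpha_1+\alpha_2)$. At the boundary levels $\alpha_1=0$, $\alpha_2=0$, or $\alpha=1$, either the point is infinite or one of $F_2$ and $F(\cdot,\xi_2)$ fails to have the positive derivative by which the representation divides.

### 2.2. *Smoothness Conditions*

We use two conditions, each at a single point.

(c1) $F_2$ is differentiable at $\xi_2$, with derivative $\gamma>0$.

(c2) $F$ is differentiable at $\xi$, with gradient $(\delta_1,\gamma\delta_2)$, where $\delta_1>0$.

They imply that $F_2(\xi_2)=\alpha$, $F(\xi)=\alpha_1$, and $\delta_2\ge0$. No density is required. When there is a density, the next lemma verifies (c2) and identifies the constants with those of Chen and Welsh.

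LEMMA 2.2. *Suppose that $X$ has a density $f$ which is bounded near $\xi$, that the marginal density $f_2$ is continuous and positive at $\xi_2$, and that*

$$h_1(x)=\int_{-\infty}^{\xi_2}f(x,y)\,dy,\qquad h_2(y)=\int_{-\infty}^{\xi_1}f(x,y)\,dx$$

*are continuous at $\xi_1$ and $\xi_2$, respectively, with $h_1(\xi_1)>0$. Then* (c1) *and* (c2) *hold with*

$$\gamma=f_2(\xi_2),\qquad \delta_1=\int_{-\infty}^{\xi_2}f(\xi_1,y)\,dy,\qquad \delta_2=\int_{-\infty}^{\xi_1}f_{x_1\mid x_2}(x\mid\xi_2)\,dx.$$

*Proof.* Condition (c1) is immediate. With oriented integrals,

$$F(\xi_1+s,\xi_2+t)-F(\xi)=\int_{\xi_1}^{\xi_1+s}h_1+\int_{\xi_2}^{\xi_2+t}h_2+\int_{\xi_1}^{\xi_1+s}\!\int_{\xi_2}^{\xi_2+t}f.$$

The last term is $O(|st|)$, so the sum is $h_1(\xi_1)s+h_2(\xi_2)t+o(|s|+|t|)$. ∎

Condition (a1) of Chen and Welsh implies (c1). They do not list (c2), but it is equivalent to the deterministic expansion (7.3) on which their proof relies. Making it explicit loses nothing: Theorem 3.4 shows that, in their setting, the representation is false whenever (c2) fails. Their conditions (a2)–(a4) concern standardized coordinates and are not needed here.

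## 3. SAMPLE BIVARIATE QUANTILE POINTS

Let $X_i=(X_{1i},X_{2i})'$, $i=1,\dots,n$, be independent copies of $X$. Write $\hat P$, $\hat F$, and $\hat F_2$ for the empirical versions of $P$, $F$, and $F_2$. The sample NS point $\hat\xi$ is obtained by using $\hat F$ and $\hat F_2$ in Definition 2.1.

### 3.1. *The Representation*

Put $I_{1i}=I(X_{1i}\le\xi_1)$ and $I_{2i}=I(X_{2i}\le\xi_2)$. The following is Theorem 3.2 of Chen and Welsh (2002).

THEOREM 3.1. *Under* (c1) *and* (c2),

$$
\begin{aligned}
n^{1/2}(\hat\xi_1-\xi_1)=\delta_1^{-1}\Big[&\Big(\frac{\alpha_1}{\alpha}-\delta_2\Big)n^{-1/2}\sum_{i=1}^n(\alpha-I_{2i})\\
&+n^{-1/2}\sum_{i=1}^n\Big(\frac{\alpha_1}{\alpha}-I_{1i}\Big)I_{2i}\Big]+o_p(1)
\end{aligned}\tag{3.1}
$$

*and*

$$n^{1/2}(\hat\xi_2-\xi_2)=\gamma^{-1}n^{-1/2}\sum_{i=1}^n(\alpha-I_{2i})+o_p(1).\tag{3.2}$$

We prove this in the Appendix.

The summands $\alpha-I_{2i}$ and $(\alpha_1/\alpha-I_{1i})I_{2i}$ are centered and uncorrelated, with variances $\alpha(1-\alpha)$ and $\alpha_1\alpha_2/\alpha$. The central limit theorem therefore recovers the limit law of Chen and Welsh.

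COROLLARY 3.2. *Under* (c1) *and* (c2), *$n^{1/2}(\hat\xi-\xi)$ is asymptotically normal with mean zero and covariance matrix*

$$\alpha(1-\alpha)\begin{pmatrix}c^2&c/\gamma\\ c/\gamma&1/\gamma^2\end{pmatrix}+\frac{\alpha_1\alpha_2}{\alpha\delta_1^2}\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad c=\frac{\alpha_1/\alpha-\delta_2}{\delta_1}.$$

The proof of Theorem 3.1 also bounds the remainders.

COROLLARY 3.3. *Suppose that* (c1) *and* (c2) *hold and that the first order Taylor expansions of $F$ at $\xi$ and of $F_2$ at $\xi_2$ have errors $O(d^{3/2})$ at distance $d$. Then the remainders in* (3.1) *and* (3.2) *are $O_p(n^{-1/4})$.*

Before multiplication by $n^{1/2}$, this is the order $n^{-3/4}$ found by Kiefer (1967) for univariate quantiles.

Chen and Welsh also give a second result (their Theorem 3.5), in which the data are first standardized by estimates of location and spread. We do not treat that result.

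### 3.2. *Necessity of Differentiability*

THEOREM 3.4. *Suppose that $F$ is continuous and* (c1) *holds. If* (3.1) *and* (3.2) *hold for some constants $\delta_1>0$ and $\delta_2\ge0$, then* (c2) *holds with these constants.*

This converse, which is not used in proving Theorem 3.1, is established at the end of the Appendix. For the univariate question, see Lahiri (1992).

## 4. EXAMPLES

EXAMPLE 1. For the uniform distribution on the unit square, $F(x,y)=xy$ near $\xi=(\alpha_1/\alpha,\alpha)'$. Thus $\gamma=1$, $\delta_1=\alpha$, and $\delta_2=\alpha_1/\alpha$. The first sum in (3.1) drops out, and Corollary 3.3 applies.

EXAMPLE 2. Let $\phi$ be the standard normal density, and put

$$f(x,y)=\phi(x)\phi(y)\{1+\tfrac12\operatorname{sgn}(x)\,I(|x|>1,\ y<0)\}.$$

Choose the levels so that $\xi=(1,1)'$. Both $f_2$ and the conditional density of $X_1$ given $X_2=1$ equal $\phi$, so condition (a1) of Chen and Welsh holds. However, the right and left derivatives of $F(\cdot,1)$ at $1$ differ by $\phi(1)/4$. By Theorem 3.4 the representation fails, so (c2) cannot be replaced by (a1) alone.

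## 5. HIGHER DIMENSIONS

For a $p$-vector $X$, let $H_j(x)=P(X_j\le x_j,\dots,X_p\le x_p)$ and $H=(H_1,\dots,H_p)'$. Fix $\beta=(\beta_1,\dots,\beta_p)'$ with $0<\beta_1<\dots<\beta_p<1$. The NS multivariate quantile point $\xi$ is defined for $j=p,\dots,1$ in turn: $\xi_j$ is the least $x_j$ for which $H_j\ge\beta_j$ when the later coordinates are $\xi_{j+1},\dots,\xi_p$. The empirical version $\hat H$ defines $\hat\xi$ in the same way.

THEOREM 5.1. *If $H$ is differentiable at $\xi$ and its upper triangular Jacobian $J$ has positive diagonal entries, then*

$$\hat\xi=\xi+J^{-1}\{\beta-\hat H(\xi)\}+o_p(n^{-1/2}).$$

## APPENDIX

Divide the sample space into $k$ fixed Borel cells, and call the cell containing $X_i$ the *label* of $X_i$. If a set $A$ is chosen using the labels, then $P(A)$ is a random variable. The following lemma shows that such a choice changes the usual variance bound only by a constant.

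LEMMA A.1. *If the Borel set $A$ is a function of the $n$ labels, then, with $0/0=0$,*

$$E\left[\frac{n\{\hat P(A)-P(A)\}^2}{P(A)}\right]\le2k^2.$$

*Proof.* Let $Q$ be a cell with $q=P(Q)>0$, let $N$ be the number of observations in $Q$, and put $\pi=P(A\cap Q)/q$. Given the labels, $A$ is fixed and these $N$ observations are independent with distribution $P(\cdot\mid Q)$. Hence $M=n\hat P(A\cap Q)$ is conditionally binomial $(N,\pi)$, and

$$E\{(M-nq\pi)^2\mid\text{labels}\}=N\pi(1-\pi)+(N-nq)^2\pi^2\le\{N+(N-nq)^2\}\frac{P(A)}{q}.$$

Divide by $nP(A)$ and take expectations. Since $EN=nq$ and $\operatorname{var}N\le nq$, the result is at most $2$. Cells of probability zero are almost surely empty, so summing over the cells and using Minkowski's inequality completes the proof. ∎

*Proof of Theorem 3.1.* Take as cells the four quadrants at $\xi$, so that the label of $X_i$ is $(I_{1i},I_{2i})$. Define $\tilde\xi$ by

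$$\gamma(\tilde\xi_2-\xi_2)=\alpha-\hat F_2(\xi_2),\qquad \delta_1(\tilde\xi_1-\xi_1)+\gamma\delta_2(\tilde\xi_2-\xi_2)=\alpha_1-\hat F(\xi).\tag{A.1}$$

The bracket in (3.1) simplifies to $n^{1/2}[\alpha_1-\hat F(\xi)-\delta_2\{\alpha-\hat F_2(\xi_2)\}]$, so the theorem asserts exactly that $\hat\xi-\tilde\xi=o_p(n^{-1/2})$. The point $\tilde\xi$ is a function of the labels, and $\tilde\xi-\xi=O_p(n^{-1/2})$ by Chebyshev's inequality.

Let $x_n$ be any point determined by the labels, and write $S(x)=(-\infty,x_1]\times(-\infty,x_2]$. Apply Lemma A.1 to $S(x_n)\setminus S(\xi)$ and to $S(\xi)\setminus S(x_n)$, and subtract. This gives

$$\hat F(x_n)-\hat F(\xi)=F(x_n)-F(\xi)+(m_n/n)^{1/2}O_p(1),\tag{A.2}$$

where $m_n=F(x_n)+F(\xi)-2F(x_n\wedge\xi)$ is the total probability of the two sets and $\wedge$ is the componentwise minimum. The same holds for $F_2$, using half-planes.

Now take $x_n=\tilde\xi+n^{-1/2}(s,t)'$ with $s$ and $t$ fixed. By differentiability, $m_n=O_p(n^{-1/2})$, so the last term in (A.2) is $O_p(n^{-3/4})$. Expanding $F(x_n)-F(\xi)$ to first order and using (A.1), and doing likewise for $F_2$, we obtain

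$$n^{1/2}\{\hat F(x_n)-\alpha_1\}\xrightarrow{p}\delta_1s+\gamma\delta_2t,\qquad n^{1/2}\{\hat F_2(x_{n2})-\alpha\}\xrightarrow{p}\gamma t.\tag{A.3}$$

Given $\varepsilon>0$, choose $0<t\le\varepsilon$ with $\gamma\delta_2t<\delta_1\varepsilon$. Consider the northwest and southeast corners

$$u=\tilde\xi+n^{-1/2}(-\varepsilon,t)',\qquad v=\tilde\xi+n^{-1/2}(\varepsilon,-t)'$$

of a rectangle centered at $\tilde\xi$. By (A.3), with probability tending to one,

$$\hat F_2(v_2)<\alpha<\hat F_2(u_2)\qquad\text{and}\qquad\hat F(u)<\alpha_1<\hat F(v).$$

The first pair of inequalities gives $v_2\le\hat\xi_2\le u_2$. The second pair then gives

$$\hat F(u_1,\hat\xi_2)\le\hat F(u)<\alpha_1<\hat F(v)\le\hat F(v_1,\hat\xi_2),$$

so $u_1\le\hat\xi_1\le v_1$. Thus, with probability tending to one, both coordinates of $\hat\xi-\tilde\xi$ are at most $\varepsilon n^{-1/2}$ in absolute value. ∎

*Proof of Corollary 3.3.* Let $r_n\le n^{-1/2}$ be constants with $n^{3/4}r_n\to\infty$, and take $x_n=\tilde\xi+r_n(s,t)'$. The Taylor error and the last term in (A.2) are both $O_p(n^{-3/4})=o_p(r_n)$, so (A.3) holds with $r_n^{-1}$ in place of $n^{1/2}$. The rectangle argument gives $\hat\xi-\tilde\xi=o_p(r_n)$. Since $n^{3/4}r_n$ may diverge arbitrarily slowly, $\hat\xi-\tilde\xi=O_p(n^{-3/4})$. ∎

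*Proof of Theorem 5.1.* Use the $2^p$ orthants at $\xi$ as cells, and put $\tilde\xi=\xi+J^{-1}\{\beta-\hat H(\xi)\}$. The derivation of (A.3), applied to each $H_j$, gives

$$n^{1/2}\{\hat H(\tilde\xi+n^{-1/2}w)-\beta\}\xrightarrow{p}Jw$$

for each fixed $w$. Set $t_j=\varepsilon\theta^{j-1}$, with $\theta\in(0,1)$ so small that $J_{jj}t_j>\sum_{l>j}J_{jl}t_l$ for every $j$. For each $j$, use the two vectors $w=\pm(0,\dots,0,t_j,-t_{j+1},\dots,-t_p)'$. With probability tending to one, $\hat H_j-\beta_j$ is positive at the first of the resulting points and negative at the second, for all $j$. On this event, monotonicity gives $|\hat\xi_j-\tilde\xi_j|\le n^{-1/2}t_j$ successively for $j=p,\dots,1$. ∎

*Proof of Theorem 3.4.* Define $\tilde\xi$ by (A.1), and put

$$T_n=n^{1/2}(\tilde\xi-\xi),\qquad L(w)=\delta_1w_1+\gamma\delta_2w_2,\qquad D_n(w)=n^{1/2}\{F(\xi+n^{-1/2}w)-F(\xi)\}.$$

Fix $w$ and let $x_n=\xi+n^{-1/2}w$. Equation (A.2) requires no smoothness, and $m_n\to0$ by continuity. Together with (A.1), this gives

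$$n^{1/2}\{\hat F(x_n)-\alpha_1\}=D_n(w)-L(T_n)+o_p(1).\tag{A.4}$$

By the central limit theorem, $T_n$ has a normal limit with the nonsingular covariance matrix displayed in Corollary 3.2. For $\varepsilon>0$, the event $T_n-w\in(\varepsilon,2\varepsilon)^2$ therefore has a positive limiting probability. On this event, outside a set of vanishing probability, the assumed representation puts $\hat\xi$ strictly above $x_n$ in both coordinates. Then $\hat F(x_n)\le\hat F(x_{n1},\hat\xi_2)<\alpha_1$. As $D_n(w)$ is not random, (A.4) yields

$$\limsup D_n(w)\le L(w)+2\varepsilon L(1,1).$$

Similarly, the event $w-T_n\in(\varepsilon,2\varepsilon)^2$ leads to $\hat F(x_n)\ge\hat F(\hat\xi)\ge\alpha_1$, and hence to $\liminf D_n(w)\ge L(w)-2\varepsilon L(1,1)$.

Thus $D_n\to L$ pointwise. Each $D_n$ is nondecreasing in both coordinates and $L$ is continuous, so the convergence is uniform on $\|w\|\le1$. For $x\to\xi$, take $n=\lfloor\|x-\xi\|^{-2}\rfloor$ and $w=n^{1/2}(x-\xi)$. This gives $F(x)-F(\xi)=L(x-\xi)+o(\|x-\xi\|)$, which is (c2). ∎
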